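\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{\bf Ordinal Bayesian incentive compatibility\\ with few unknown preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the random assignment of $m\ge n$ objects to $n\ge 4$ agents. \citet{DM22} show that an anonymous and ordinally efficient mechanism can be ordinally Bayesian incentive compatible if every agent regards all her $n-1$ opponents as uniformly random. We show that \emph{two} such opponents are enough if $n\ge 20$. There is an anonymous and ordinally efficient mechanism in which truth-telling is optimal whenever some two opponents have independent uniform preferences, whatever is known about the rest. If $m\ge n+11$, \emph{one} such opponent is enough, and this is best possible. We then consider the independent and identical priors that perturb the uniform prior with weight $\delta$. Every anonymous and ordinally efficient mechanism allows a gain from manipulation of at least $\kappa(\delta/22)^{n-1}$ at one of them, where $\kappa>0$ is an absolute constant. Our mechanisms keep the gain at most $(n-1)\delta^{n-2}$ if $n\ge20$, and at most $\delta^{n-1}$ if $m\ge n+11$.
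\end{abstract}

\section{Introduction}

This paper asks how much uncertainty about other agents is needed to reconcile incentives, efficiency and fairness in the random assignment model. There are $n\ge4$ agents and $m\ge n$ objects. If agents may know each other's preferences, the relevant incentive notion is strategy-proofness. \citet{BM01} show that it is incompatible with ordinal efficiency and equal treatment of equals.

\citet{DM22} examine the opposite case, using ordinal Bayesian incentive compatibility (OBIC). They prove that the probabilistic serial mechanism, which is anonymous and ordinally efficient, is OBIC under the uniform prior. Their proof relabels the objects in all preferences at once, so it uses the uniformity of all $n-1$ opponents. They also find that this possibility is not locally robust: an anonymous and ordinally efficient mechanism cannot be OBIC on an open set of independent and identical priors.\footnote{They state the impossibility under equal treatment of equals. Their argument sets the coefficients of a polynomial in the prior to zero. With identical marginals, rearrangements of the opponents' preferences give the same monomial, so the argument yields ex-post invariance only after averaging over rearrangements. For anonymous mechanisms this averaging changes nothing. We refer only to that case, and Theorem \ref{th:lower} includes a proof of it.}

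We give two results, which show how far these findings can be pushed. First, almost all of the uncertainty can be removed. Call a mechanism \emph{$k$-OBIC} if truth-telling is optimal for an agent who has learned the preferences of all but $k$ of her opponents, whichever $k$ they are. Strategy-proofness is the case $k=0$ and OBIC is the case $k=n-1$. Under the uniform prior, an anonymous, ordinally efficient and $k$-OBIC mechanism exists
\begin{center}
with $k=2$ if $n\ge 20$, \qquad and with $k=1$ if $m\ge n+11$.
\end{center}
In the second case, the impossibility of \citet{BM01} disappears as soon as one preference is unknown. The prior need not be symmetric either. For large $n=m$, we get $k=2$ for every prior under which no preference is more than $(n!)^{1/5}$ times as likely as another, with a mechanism that depends on the prior.

Second, we measure the failure of local robustness. Suppose each preference is uniform with probability $1-\delta$, and is otherwise drawn from a distribution that the designer does not know. The result of \citet{DM22} bounds the gain from manipulating the probabilistic serial mechanism by $(n-1)\delta$. Our two mechanisms bring this down to $(n-1)\delta^{n-2}$ and $\delta^{n-1}$. We prove that no anonymous and ordinally efficient mechanism has a worst-case gain below $\kappa(\delta/22)^{n-1}$, for an absolute constant $\kappa>0$. So the best exponent of $\delta$ is exactly $n-1$ if $m\ge n+11$, and lies between $n-2$ and $n-1$ if $n\ge20$.

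The mechanisms come from a probabilistic existence proof. We do not claim that they are neutral, elementary monotonic, envy-free or easy to compute. We also leave open whether $k=1$ is possible when $m=n$.

\subsection{Related literature}

OBIC is due to \citet{dAP88}. In voting, \citet{MS04} established the contrast between uniform and generic priors, and \citet{KR23} study generic priors for random rules. The closest paper to ours is \citet{DM22}, who ask whether their positive result extends beyond the uniform prior. \citet{GPTV23} obtain Bayesian incentive compatibility in fair division under priors that treat goods symmetrically. In our setting an agent's belief has no such symmetry once she has learned the preferences of some opponents.

A different route to good incentives is through large markets with a fixed number of object types \citep{CK10,KM10,AB19}. Here each object has one copy, and the incentive constraints in our first result hold exactly. Measuring manipulability by the worst interim gain over independent and identical beliefs follows \citet{Ca13}. Our lower bound is a quantitative form of the polynomial argument of \citet{DM22}. Like theirs, it rests on a theorem of \citet{MS20}.

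Our mechanisms replace the lottery of the random priority mechanism by the randomness in the reports. This general idea is known. \citet{Ag05} use it to derandomize auctions approximately, and \citet{Wa23} lets agents supply randomness through extra messages. \citet{CHLS19} obtain exact interim equivalence between stochastic and deterministic mechanisms when types are atomless. We need exact equivalence with finitely many types, under anonymity, and conditional on all but one or two reports. For this we adapt the method of sampling subspaces of $\ell_1$ due to \citet{Ta90}; see also \citet{CP15}. Averaging an efficient matching among identical agents is also a known device; see, for instance, \citet{Ok26}.

\section{Model}

{\bf Assignments.} The set of agents is $N=\{1,\dots,n\}$ and the set of objects is $A$, with $|A|=m\ge n\ge4$. An \emph{assignment} is a nonnegative matrix $L=(L_{ia})_{i\in N,a\in A}$ whose rows sum to one and whose columns sum to at most one. Row $L_i$ is the share vector of agent $i$. For $S\subseteq A$, let $L_{iS}=\sum_{a\in S}L_{ia}$. The standard model is the case $m=n$.

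\medskip\noindent
{\bf Preferences.} Let $\PP$ be the set of strict orderings of $A$. A profile is $\bP=(P_1,\dots,P_n)\in\PP^n$, and $P_K$ and $P_{-K}$ are its parts inside and outside $K\subseteq N$. A \emph{top set} of $P_i$ consists of its $\ell$ best objects, for some $\ell$. We write $L_i\succeq_{P_i}L'_i$ if $L_{iS}\ge L'_{iS}$ for every top set $S$ of $P_i$. This is first-order stochastic dominance. An assignment $L$ is \emph{ordinally efficient} at $\bP$ if no assignment $L'\neq L$ has $L'_i\succeq_{P_i}L_i$ for all $i$.

\medskip\noindent
{\bf Mechanisms.} A mechanism $Q$ maps profiles to assignments. It is ordinally efficient if $Q(\bP)$ is ordinally efficient at every $\bP$. It is \emph{anonymous} if $Q_i(\bP)$ is a function, the same for all $i$, of $P_i$ and the multiset of the other preferences. Anonymity implies \emph{equal treatment of equals}: agents with the same preference get the same share vector.

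\medskip\noindent
{\bf Prior.} A prior is a distribution $\mu$ on $\PP$ from which preferences are drawn independently. We write $\mu(P_K)=\prod_{j\in K}\mu(P_j)$. If $\mu$ has full support, its \emph{ratio} is $\Gamma=\max_P\mu(P)/\min_P\mu(P)$. The uniform prior has $\Gamma=1$.

\section{Incentive compatibility with few unknown preferences}

The following notion interpolates between strategy-proofness and OBIC.

\begin{defn}
Let $0\le k\le n-1$. A mechanism $Q$ is {\bf $k$-OBIC} with respect to $\mu$ if for every $i$, every $K\subseteq N\setminus\{i\}$ with $|K|=k$, all preferences of the agents outside $K\cup\{i\}$, and all $P_i,P'_i$,
\[
\sum_{P_K}\mu(P_K)\,Q_i(P_i,P_{-i})\ \succeq_{P_i}\ \sum_{P_K}\mu(P_K)\,Q_i(P'_i,P_{-i}).
\]
It is {\bf strategy-proof} if it is $0$-OBIC, and {\bf OBIC} if it is $(n-1)$-OBIC.
\end{defn}

By averaging, the requirement gets weaker as $k$ grows. The designer does not have to know the set $K$. In particular, a $k$-OBIC mechanism makes truth-telling optimal under every joint distribution in which some $k+1$ preferences are drawn from $\mu$, independently of each other and of the rest. The other $n-k-1$ preferences may be arbitrarily correlated, or commonly known.

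Our benchmark is the \emph{random priority} mechanism $Q^*$. It orders the agents uniformly at random and lets each in turn take her best remaining object. It is anonymous and strategy-proof, but not ordinally efficient.

\subsection{A motivating example}

Consider the following profile from \citet{BM01}, with $m=n=4$. Two agents have the preference $P=abcd$ and two have $P'=badc$. There are six ways to arrange these preferences in a queue. The two agents with preference $P$ get $\{a,b\}$ in the queue $PPP'P'$, get $\{c,d\}$ in $P'P'PP$, and get $\{a,c\}$ in the other four. Random priority gives each of them the shares $(\frac5{12},\frac1{12},\frac5{12},\frac1{12})$ of $(a,b,c,d)$. This is inefficient, since everyone gains if these two agents always share $\{a,c\}$.

Now use only the queues $PPP'P'$ and $PP'PP'$, which differ by a swap of neighbors, with weights $1-\lambda$ and $\lambda$. The shares become $(\frac12,\frac{1-\lambda}2,\frac\lambda2,0)$, and the assignment is ordinally efficient for every $\lambda\in[0,1]$.

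We will choose one such pair of queues, at random, for each multiset of preferences. An agent who does not know a few preferences averages over very many multisets, so she gets approximately her random priority shares. The work lies in showing that the weights $\lambda$ can remove all the errors simultaneously and exactly.

\section{Few unknown preferences and possibilities}

Our main result gives a condition under which an ordinally efficient mechanism looks exactly like random priority to an agent who is missing $k$ preferences.

\begin{theorem}\label{th:main}
Let $m\ge n\ge4$ and $1\le k\le n-1$, and let $\mu$ be a full-support prior with ratio $\Gamma$. Suppose
\begin{equation}\label{eq:cond}
9\,n^6\,(m\ln m)\;n!\,\binom nk\left(\frac{\Gamma^2}{(m-2)!}\right)^{k}\le 1 .
\end{equation}
Then there is an anonymous and ordinally efficient mechanism $Q$ such that, for every $i$, every $K\subseteq N\setminus\{i\}$ with $|K|=k$, and every $P_{-K}$,
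\begin{equation}\label{eq:equiv}
\sum_{P_K}\mu(P_K)\,Q_i(\bP)=\sum_{P_K}\mu(P_K)\,Q^*_i(\bP).
\end{equation}
In particular, $Q$ is $k$-OBIC with respect to $\mu$.
\end{theorem}

The proof needs some notation and three lemmas. A \emph{queue} is a sequence $s=(s_1,\dots,s_n)\in\PP^n$. Its entries choose objects in turn, and $o_j(s)$ is the object chosen in position $j$. For $h\in\{1,\dots,n-1\}$, let $s^h$ be $s$ with entries $h$ and $h+1$ exchanged.

A \emph{class} $C\subseteq\PP^n$ is the set of all rearrangements of one sequence. We read its members both as profiles and as queues. Note that $|C|\le n!$ and that $\mu(s)$ is constant on $C$.

For $\bP$ and $s$ in the same class, let $L^s(\bP)$ be the assignment that gives agent $i$ the uniform lottery over $\{o_j(s):s_j=P_i\}$. A uniformly random order of the agents produces a uniform queue in the class. Given the queue, agents with equal preferences fill their positions uniformly. Hence
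\begin{equation}\label{eq:rp}
Q^*(\bP)=\frac1{|C|}\sum_{s\in C}L^s(\bP)\qquad\text{for }\bP\in C.
\end{equation}

\begin{lemma}\label{lem:eff}
Let $\bP$ and $s$ be in the same class. For every $h$ and every $\lambda\in[0,1]$, the assignment $L=(1-\lambda)L^s(\bP)+\lambda L^{s^h}(\bP)$ is ordinally efficient at $\bP$.
\end{lemma}

\begin{proof}
Delete entry $h$ from $s$ to get a queue $r$ of length $n-1$. Let $c_1,\dots,c_{n-1}$ be the objects chosen in $r$, and put $A_j=\{c_1,\dots,c_j\}$ for $0\le j\le n-1$. Both $s$ and $s^h$ arise from $r$ by inserting one entry. We claim that in any such queue, each entry chooses its best object outside some $A_j$, and all objects in $A_{n-1}$ are chosen.

The entries ahead of the inserted one choose as in $r$. If there are $j$ of them, the inserted entry chooses its best object outside $A_j$. From then on, when $j$ entries of $r$ have chosen, the chosen objects are those of $A_j$ and one extra object $z$. Indeed, if $z\ne c_{j+1}$, the next entry chooses $c_{j+1}$, its best object outside $A_j$. If $z=c_{j+1}$, it chooses its best object outside $A_{j+1}$, which becomes the extra object. This proves the claim.

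Give $c_j$ the price $n-j$, and give all other objects the price zero. By the claim, if $L_{ia}>0$ and agent $i$ prefers $b$ to $a$, then $b$ costs strictly more than $a$. Suppose $L'_i\succeq_{P_i}L_i$. Then $L'_i$ arises from $L_i$ by moving probability to better objects. So it costs at least as much as $L_i$, and strictly more if $L'_i\ne L_i$. An assignment dominating $L$ would therefore have a larger total cost. This is impossible, since $L$ fully assigns every object with a positive price.
\end{proof}

The second lemma says that a sum of functions, each of which ignores $k$ coordinates, cannot be concentrated at one point. Its proof uses the orthogonal decomposition of \citet{ES81}.

\begin{lemma}\label{lem:point}
Let $\pi=\pi_1\times\dots\times\pi_n$ be a full-support product distribution on a finite set $T=T_1\times\dots\times T_n$. Let $s\in T$ satisfy $\pi_j(s_j)\le\theta$ for all $j$. Suppose $d:T\to\mathbb R$ is a sum of functions, each of which depends on at most $n-k$ coordinates. Then
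\[
\pi(s)\,d(s)^2\le\binom nk\theta^k\sum_{t\in T}\pi(t)\,d(t)^2 .
\]
\end{lemma}

\begin{proof}
We work in $L^2(\pi)$. Put $p_j=\pi_j(s_j)$ and $\phi_j(t)=\mathbf 1\{t_j=s_j\}-p_j$. The indicator of $s$ equals
\[
\prod_j(p_j+\phi_j)=\sum_{J\subseteq N}g_J,\qquad\text{where}\quad g_J=\prod_{j\in J}p_j\prod_{j\notin J}\phi_j .
\]
The $\phi_j$ are independent with mean zero, so the $g_J$ are orthogonal, and
\[
\|g_J\|^2=\pi(s)\prod_{j\in J}p_j\prod_{j\notin J}(1-p_j).
\]
If $|J|<k$, each summand of $d$ ignores some coordinate outside $J$, so $\langle d,g_J\rangle=0$. Thus $\pi(s)d(s)=\langle d,g\rangle$ for $g=\sum_{|J|\ge k}g_J$. Now $\|g\|^2/\pi(s)$ is the probability that at least $k$ of $n$ independent events with probabilities $p_j$ occur. This is at most $\binom nk\theta^k$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The third lemma records two standard facts.

\begin{lemma}\label{lem:prob}
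\emph{(a)} Suppose each of $X_1,\dots,X_r$ is a sum of independent mean-zero variables that are at most $b$ in absolute value and have total variance at most $v>0$. If $\Lambda\ge\ln(2r)$ and $b^2\Lambda\le v$, then $\Ex\max_j|X_j|\le2\sqrt{v\Lambda}$.

\emph{(b)} Let $\varepsilon_1,\dots,\varepsilon_r$ be independent uniform signs, let $W\subseteq\mathbb R^r$ be nonempty and bounded, and write $y^+=\max(y,0)$. Then $\Ex\sup_{y\in W}\sum_j\varepsilon_jy_j^+\le\Ex\sup_{y\in W}\sum_j\varepsilon_jy_j$.
\end{lemma}

\begin{proof}
For (a), put $\tau=\sqrt{\Lambda/v}$, so that $\tau b\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\Ex e^{\pm\tau X_j}\le e^{\tau^2v}$. By Jensen's inequality, $\tau\,\Ex\max_j|X_j|\le\ln(2r)+\tau^2v\le2\Lambda$. Part (b) is the contraction principle of \citet{LT91} for the $1$-Lipschitz map $y\mapsto y^+$; for this form see \citet[Lemma 26.9]{SB14}.
\end{proof}

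\begin{proof}[Proof of Theorem \ref{th:main}]
Put
\[
\theta=\frac{\Gamma^2}{(m-2)!},\qquad \eta=\binom nk\theta^k,\qquad \zeta=n!\,\eta,\qquad \Lambda=nm\ln m .
\]
Condition (\ref{eq:cond}) says that $9n^5\zeta\Lambda\le1$. There are five steps.

\medskip\noindent
{\sc Step 1.} \emph{We rewrite (\ref{eq:equiv}) in terms of queues.} Let $x:\PP^n\to[0,\infty)$ have average one on each class. It defines the anonymous mechanism
\[
Q^x(\bP)=\frac1{|C|}\sum_{s\in C}x(s)L^s(\bP)\qquad\text{for }\bP\in C.
\]
By (\ref{eq:rp}), $x\equiv1$ gives $Q^*$.

Fix $P\in\PP$, $a\in A$, and a multiset $M$ of $n-k-1$ preferences. Consider pairs $(j,J)$ with $j\in N$, $J\subseteq N\setminus\{j\}$ and $|J|=k$. Such a pair \emph{matches} a sequence $s$ if $s_j=P$ and the entries outside $J\cup\{j\}$ form $M$. Let $f_{P,a,M}(s)$ be the number of pairs that match $s$ and have $o_j(s)=a$. Let $V$ be the linear span of all the functions $f_{P,a,M}$. We claim that $Q^x$ satisfies (\ref{eq:equiv}) if
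\begin{equation}\label{eq:goal}
\sum_{s\in\PP^n}\mu(s)\,(x(s)-1)\,f(s)=0\qquad\text{for all }f\in V.
\end{equation}

To see this, take $\bP$ and $s$ in one class $C$. The number of sets $J$ that complete a position holding $P$ to a matching pair depends only on $C$. Also, $\sum_{i:P_i=P}L^s_{ia}(\bP)$ is the number of $j$ with $s_j=P$ and $o_j(s)=a$. Therefore
\[
f_{P,a,M}(s)=\sum_{(i,K)\text{ matching }\bP}L^s_{ia}(\bP).
\]
Multiply by $\mu(s)x(s)/|C|$, and sum over $\bP,s\in C$ and over all classes. Whether $(i,K)$ matches $\bP$ depends only on $P_{-K}$, so we get
\[
\sum_s\mu(s)x(s)f_{P,a,M}(s)=\sum_{\text{matching }(i,K,P_{-K})}\mu(P_{-K})\sum_{P_K}\mu(P_K)\,Q^x_{ia}(\bP).
\]
By anonymity, all the inner sums on the right are equal. The left side is thus their common value times a positive number that does not depend on $x$. Comparing $x$ with the constant $1$ proves the claim.

\medskip\noindent
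{\sc Step 2.} \emph{No single swap carries much weight.} Let $E=\PP^n\times\{1,\dots,n-1\}$. For $f\in V$, define $Df\in\mathbb R^E$ by
\[
Df(s,h)=\mu(s)\big(f(s^h)-f(s)\big),
\]
and let $U=\{Df:f\in V\}$. All norms on $\mathbb R^E$ are unweighted. We show that
\begin{equation}\label{eq:lev}
u(e)^2\le\eta\,\|u\|_2^2\qquad\text{for all }u\in U\text{ and }e\in E.
\end{equation}

Fix $u=Df$ and $e=(s,h)$. Let $R_j$ be the set of objects available to entry $j$ in $s$. Let $R'_j$ be the set available to that same entry in $s^h$. Let $T_j$ be the set of preferences that have the same best object as $s_j$ in $R_j$, and also in $R'_j$.

We have $|T_j|\ge(m-2)!$. If the two best objects coincide, every preference ranking that object first is in $T_j$. Otherwise call them $a$ and $b$, where $s_j$ ranks $a$ above $b$. The set in which $b$ is best does not contain $a$. So every preference ranking $a$ first and $b$ second is in $T_j$.

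Let $T=T_1\times\dots\times T_n$. By induction on positions, every $t\in T$ satisfies $o_j(t)=o_j(s)$ and $o_j(t^h)=o_j(s^h)$ for all $j$. The chosen objects are thus constant on $T$. Moreover, whether $(j,J)$ matches a sequence does not depend on the $k$ entries in $J$. Hence, on $T$, the function $d(t)=f(t^h)-f(t)$ is a sum of functions of at most $n-k$ coordinates.

Let $\pi_j$ be the distribution on $T_j$ proportional to $\mu(\cdot)^2$. Then $\pi_j(s_j)\le\Gamma^2/|T_j|\le\theta$, and $\pi(t)$ is proportional to $\mu(t)^2$. Lemma \ref{lem:point} gives $u(s,h)^2\le\eta\sum_{t\in T}u(t,h)^2$, which proves (\ref{eq:lev}).

Let $v_e\in U$ be the orthogonal projection onto $U$ of the unit vector at $e$. Since $v_e(e)=\|v_e\|_2^2$, (\ref{eq:lev}) yields
\begin{equation}\label{eq:ve}
\|v_e\|_2^2\le\eta\qquad\text{and}\qquad\|v_e\|_\infty\le\eta .
\end{equation}
Let $U_1=\{u\in U:\|u\|_1\le1\}$. Every $u\in U$ equals its own projection, $\sum_eu(e)v_e$. So every linear functional $\Phi$ on $U$ satisfies
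\begin{equation}\label{eq:net}
\sup_{u\in U_1}|\Phi(u)|\le\max_{e\in E}|\Phi(v_e)| .
\end{equation}
We also note that $\ln(2|E|)\le\Lambda$, because $m!\le m^{m-1}$ and $2(n-1)\le m^n$.

\medskip\noindent
{\sc Step 3.} \emph{A random choice of queues makes a small error.} Independently for each class $C$, draw $e_C=(s_C,h_C)$ uniformly from $E_C=C\times\{1,\dots,n-1\}$. For $u=Df$, define
\[
Z_C(u)=\sum_{s\in C}\mu(s)\big(f(s_C)-f(s)\big),\qquad Z(u)=\sum_CZ_C(u).
\]
By bubble sort, every permutation of the positions is a product of at most $\binom n2$ swaps of neighbors, with each $h$ used at most $n-1$ times. So $Z_C(u)$ depends on $f$ only through $u$, is linear in $u$, and satisfies
\[
|Z_C(u)|\le n!\,\frac{n^2}2\,\|u\|_\infty .
\]

Clearly $\Ex Z_C(u)=0$. If $s$ and $s'$ are independent and uniform on $C$, then
\[
\Ex Z_C(u)^2=\tfrac12|C|^2\,\Ex\big[\mu(s)^2(f(s')-f(s))^2\big].
\]
Generate $s'$ by applying an independent uniform permutation to $s$. Condition on that permutation and write it as a product of swaps as above. Each intermediate queue is uniform on $C$. So a swap at $h$ changes $\mu f$ by an amount with mean square $|C|^{-1}\sum_{t\in C}u(t,h)^2$. By the Cauchy--Schwarz inequality,
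\[
\Ex Z_C(u)^2\le\tfrac12|C|\binom n2(n-1)\sum_{e\in E_C}u(e)^2\le n!\,\frac{n^3}4\sum_{e\in E_C}u(e)^2 .
\]
By (\ref{eq:ve}), Lemma \ref{lem:prob}(a) applies to the variables $Z(v_e)$ with $b=\zeta n^2/2$ and $v=\zeta n^3/4$. Its condition $b^2\Lambda\le v$ holds because $n\zeta\Lambda\le1$. With (\ref{eq:net}), we obtain
\begin{equation}\label{eq:Z}
\Ex\sup_{u\in U_1}|Z(u)|\le n^{3/2}\sqrt{\zeta\Lambda}.
\end{equation}

\medskip\noindent
{\sc Step 4.} \emph{The chosen swaps leave room for correction in every direction.} Define
\[
Y(u)=\sum_C|C|\,u(e_C)^+ .
\]
The bijection $(s,h)\mapsto(s^h,h)$ of $E$ reverses the sign of every $u\in U$. Hence
\begin{equation}\label{eq:mean}
\overline Y(u):=\Ex Y(u)=\frac1{n-1}\sum_{e\in E}u(e)^+=\frac{\|u\|_1}{2(n-1)} .
\end{equation}
Let $(e'_C)$ be an independent copy of $(e_C)$, and let $(\varepsilon_C)$ be independent uniform signs. Then
\begin{align*}
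\Ex\sup_{u\in U_1}\big(\overline Y(u)-Y(u)\big)
&\le\Ex\sup_{u\in U_1}\sum_C\varepsilon_C|C|\big(u(e'_C)^+-u(e_C)^+\big)\\
&\le2\,\Ex\sup_{u\in U_1}\sum_C\varepsilon_C|C|\,u(e_C)^+\\
&\le2\,\Ex\max_{e\in E}\Big|\sum_C\varepsilon_C|C|\,v_e(e_C)\Big| .
\end{align*}
The first line uses Jensen's inequality and the exchangeability of $e_C$ and $e'_C$. The last line uses Lemma \ref{lem:prob}(b), conditional on $(e_C)$, and then (\ref{eq:net}).

By (\ref{eq:ve}), each term of the last sum is at most $\zeta$ in absolute value. The total variance is
\[
\sum_C\frac{|C|}{n-1}\sum_{e'\in E_C}v_e(e')^2\le\zeta .
\]
Since $\zeta\Lambda\le1$, Lemma \ref{lem:prob}(a) gives
\begin{equation}\label{eq:Y}
\Ex\sup_{u\in U_1}\big(\overline Y(u)-Y(u)\big)\le4\sqrt{\zeta\Lambda}.
\end{equation}

\medskip\noindent
{\sc Step 5.} \emph{We remove the error.} Since $n\ge4$ and $9n^5\zeta\Lambda\le1$, the right sides of (\ref{eq:Z}) and (\ref{eq:Y}) add up to at most $\frac32n^{3/2}\sqrt{\zeta\Lambda}\le\frac1{2n}$. Fix a draw $(e_C)$ at which the two suprema add up to at most $\frac1{2n}$. By (\ref{eq:mean}) and positive homogeneity,
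\begin{equation}\label{eq:dual}
Z(u)+Y(u)\ge\Big(\frac1{2(n-1)}-\frac1{2n}\Big)\|u\|_1\ge0\qquad\text{for all }u\in U.
\end{equation}

Given weights $\lambda_C\in[0,1]$, let $x$ put mass $|C|(1-\lambda_C)$ on $s_C$ and mass $|C|\lambda_C$ on $s_C^{h_C}$, for each class $C$. The masses are added if the two queues coincide. By Lemma \ref{lem:eff}, $Q^x$ is ordinally efficient. The left side of (\ref{eq:goal}) equals
\[
\Psi_\lambda(f)=Z(Df)+\sum_C\lambda_C|C|\,Df(e_C).
\]
As $\lambda$ varies, the $\Psi_\lambda$ form a compact convex set of linear functionals on $V$. Suppose this set does not contain zero. By the separating hyperplane theorem, some $f\in V$ has $\max_\lambda\Psi_\lambda(f)<0$. But this maximum equals $Z(Df)+Y(Df)$, contradicting (\ref{eq:dual}).

So (\ref{eq:goal}) holds for some $\lambda$, and the corresponding $Q^x$ satisfies (\ref{eq:equiv}) by Step 1. Since $Q^*$ is strategy-proof, $Q^x$ is $k$-OBIC.
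\end{proof}

\subsection{Uniform and non-uniform priors}

Condition (\ref{eq:cond}) holds for very small $k$.

\begin{cor}\label{cor:unif}
Under the uniform prior, an anonymous, ordinally efficient and $k$-OBIC mechanism exists in each of the following cases:
\begin{enumerate}
\item[(a)] $k=2$ and $m\ge n\ge20$;
\item[(b)] $k=1$, $n\ge4$ and $m\ge n+11$;
\item[(c)] $k=5$ and $m\ge n\ge8$.
\end{enumerate}
\end{cor}

\begin{proof}
With $\Gamma=1$, the left side of (\ref{eq:cond}) decreases in $m\ge4$. So we check only the smallest $m$.

(a) For $m=n$, the condition is $\frac92n^9(n-1)^2\ln n\le(n-2)!$. At $n=20$, the left side is below $2.5\cdot10^{15}$ and the right side is above $6.4\cdot10^{15}$. When $n\ge20$ grows by one, the left side less than doubles and the right side is multiplied by $n-1$.

(b) For $m=n+11$, the condition is $9n^7(n+11)\ln(n+11)\le(n+1)\cdots(n+9)$. We have $(n+1)\cdots(n+7)\ge n^6(n+28)$ and $(n+8)(n+9)\ge n(n+11)$. It remains to note that $9\ln(n+11)\le n+28$ for $n\ge4$.

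(c) For $m=n$, the condition is $9n^7(\ln n)\,n!\binom n5\le((n-2)!)^5$. At $n=8$, the left side is below $9\cdot10^{13}$ and the right side is above $1.9\cdot10^{14}$. When $n\ge8$ grows by one, the left side is multiplied by less than $6(n+1)$ and the right side by $(n-1)^5$.
\end{proof}

Part (b) cannot be improved to $k=0$ \citep{BM01}; Lemma \ref{lem:ms} below covers every $m\ge n$. For $m=n\le7$, the probabilistic serial mechanism is $(n-1)$-OBIC \citep{DM22}. So in the standard model with the uniform prior, no market needs more than six unknown preferences.

The probabilistic serial mechanism owes its incentives to the symmetry of the prior. Theorem \ref{th:main} does not use this symmetry.

\begin{cor}\label{cor:nonunif}
Let $m=n$ be sufficiently large. For every full-support prior with ratio $\Gamma\le(n!)^{1/5}$, there is an anonymous and ordinally efficient mechanism that is $2$-OBIC with respect to that prior.
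\end{cor}

\begin{proof}
The left side of (\ref{eq:cond}) is at most $\frac92n^{13}(\ln n)\,\Gamma^4/n!\le\frac92n^{13}(\ln n)(n!)^{-1/5}$, which tends to zero.
\end{proof}

For example, suppose objects are ranked by successive draws with probabilities proportional to weights in $[1,c]$, as in the logit model. Then $\Gamma\le c^n$. So Corollary \ref{cor:nonunif} applies for every fixed $c$ once $n$ is large.

\section{The cost of local robustness}

We now fix the mechanism and let the prior vary. Under a prior $\nu$, the interim share vector of agent $i$ from reporting $P_i$ is $q_i(P_i)=\sum_{P_{-i}}\nu(P_{-i})Q_i(P_i,P_{-i})$.

\begin{defn}
The {\bf gain from manipulation} $G(Q,\nu)$ is the maximum of $q_{iS}(P'_i)-q_{iS}(P_i)$ over all agents $i$, all $P_i,P'_i$, and all top sets $S$ of $P_i$. For $\delta\in(0,1]$, let
\[
G_\delta(Q,\mu)=\max_\rho\,G\big(Q,(1-\delta)\mu+\delta\rho\big),
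\]
where $\rho$ ranges over all distributions on $\PP$.
\end{defn}

Equivalently, $G(Q,\nu)$ is the supremum of the expected gain from lying over utilities in $[0,1]$. It is zero exactly when $Q$ is OBIC with respect to $\nu$. For full-support $\mu$, a mechanism is locally robust OBIC in the sense of \citet{DM22} exactly when $G_\delta(Q,\mu)=0$ for some $\delta>0$.

\begin{prop}\label{prop:upper}
If $k\ge1$ and $Q$ is $k$-OBIC with respect to $\mu$, then $G_\delta(Q,\mu)\le\binom{n-1}{k-1}\delta^{n-k}$ for every $\delta\in(0,1]$.
\end{prop}

\begin{proof}
Each opponent independently draws from $\mu$ with probability $1-\delta$, and from $\rho$ otherwise. Condition on who draws from which. If at least $k$ opponents draw from $\mu$, take $k$ of them as $K$ and condition on the remaining preferences. Then lying gains nothing. Otherwise, at least $n-k$ of the $n-1$ opponents draw from $\rho$. This has probability at most $\binom{n-1}{n-k}\delta^{n-k}$, and the gain is then at most one.
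\end{proof}

The next theorem shows that the exponent of $\delta$ can never exceed $n-1$.

\begin{theorem}\label{th:lower}
There is an absolute constant $\kappa>0$ such that, for all $m\ge n\ge4$, every prior $\mu$, every $\delta\in(0,1]$, and every anonymous and ordinally efficient mechanism $Q$,
\[
G_\delta(Q,\mu)\ge\kappa\,(\delta/22)^{n-1}.
\]
\end{theorem}

We use Theorem 1 of \citet{MS20}, for four agents and four objects. It says that no ordinally efficient mechanism with equal treatment of equals is both upper and lower invariant. Together, the two invariances require that an agent who swaps two consecutively ranked objects does not change her share of any other object.

\begin{lemma}\label{lem:ms}
There is an absolute constant $\kappa>0$ with the following property. Let $m\ge n\ge4$, and let $Q$ be ordinally efficient and satisfy equal treatment of equals. Then there are $i$, $P_i$, $P'_i$, $P^*_{-i}$, and a set $S$ that is a top set of both $P_i$ and $P'_i$, such that
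\[
\big|Q_{iS}(P_i,P^*_{-i})-Q_{iS}(P'_i,P^*_{-i})\big|\ge\kappa .
\]
\end{lemma}

\begin{proof}
First let $m=n=4$, and let $\Delta(Q)$ be the largest such difference. If $\Delta(Q)=0$, then $Q$ is upper and lower invariant. So $\Delta$ is positive on the mechanisms under consideration.

These mechanisms form a compact set. Indeed, if $L'$ dominates $L$, then any assignment $\tilde L$ close to $L$ is dominated by $\tilde L+t(L'-L)$, which is an assignment for small $t>0$. So ordinal efficiency is a closed condition, as is equal treatment of equals. Since $\Delta$ is continuous, it has a minimum $\kappa>0$.

For general $m$ and $n$, fix a set $B$ of four objects. Let agents $1,\dots,4$ rank $B$ at the top, in any order, followed by the other objects in a fixed order. Fix preferences for the other agents that rank $B$ at the bottom.

Suppose some $i\le4$ has a positive share of an object $b\notin B$. Then some $a\in B$ is either not fully assigned or partly held by an agent $j>4$. Agent $i$ can exchange a little of $b$ for $a$, trading with $j$ in the second case. This contradicts ordinal efficiency. So agents $1,\dots,4$ share exactly $B$. Hence $Q$ induces a mechanism for four agents and four objects that is ordinally efficient and treats equals equally. The first case applies to it.
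\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $i,P_i,P'_i,P^*_{-i},S$ from Lemma \ref{lem:ms}, and put $d=n-1$. Define
\[
H(P_{-i})=Q_{iS}(P_i,P_{-i})-Q_{iS}(P'_i,P_{-i}),
\]
and extend $H$ to a $d$-linear form on $\mathbb R^{\PP}$. By anonymity, $H$ is symmetric. Let $F(\nu)=H(\nu,\dots,\nu)$. Since $S$ is a top set of both preferences, $|F(\nu)|\le G(Q,\nu)$ for every prior $\nu$.

Fix a distribution $\rho$. The polynomial $t\mapsto F((1-t)\mu+t\rho)$ has degree at most $d$, and its absolute value on $[0,\delta]$ is at most $G_\delta(Q,\mu)$. By the extremal property of Chebyshev polynomials \citep{Ri90}, a polynomial of degree at most $d$ that is bounded by one in absolute value on $[-1,1]$ is bounded by $(2y)^d$ at any $y\ge1$. Rescaling $[0,\delta]$ to $[-1,1]$ sends $t=1$ to $y=2/\delta-1$. Hence
\[
|F(\rho)|\le(4/\delta)^d\,G_\delta(Q,\mu)\qquad\text{for every distribution }\rho .
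\]

For nonempty $J\subseteq N\setminus\{i\}$, let $\rho_J$ be the empirical distribution of $(P^*_j)_{j\in J}$. The polarization identity for symmetric multilinear forms gives
\[
H(P^*_{-i})=\frac1{d!}\sum_{J\ne\emptyset}(-1)^{d-|J|}\,|J|^d\,F(\rho_J).
\]
Using $d^d/d!\le e^d$, we conclude that
\[
\kappa\le|H(P^*_{-i})|\le2^d\,\frac{d^d}{d!}\Big(\frac4\delta\Big)^dG_\delta(Q,\mu)\le\Big(\frac{8e}\delta\Big)^dG_\delta(Q,\mu).
\]
Since $8e<22$, the theorem follows.
\end{proof}

Combining Corollary \ref{cor:unif}, Proposition \ref{prop:upper} and Theorem \ref{th:lower} gives our last result.

\begin{cor}\label{cor:rate}
Let $\mu$ be the uniform prior. Let $g(\delta)$ be the infimum of $G_\delta(Q,\mu)$ over anonymous and ordinally efficient mechanisms. For every $\delta\in(0,1]$,
\begin{align*}
\kappa(\delta/22)^{n-1}&\le g(\delta)\le\delta^{n-1}&&\text{if }n\ge4\text{ and }m\ge n+11,\\
\kappa(\delta/22)^{n-1}&\le g(\delta)\le(n-1)\,\delta^{n-2}&&\text{if }m\ge n\ge20 .
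\end{align*}
In each case, one mechanism meets the upper bound for all $\delta$.
\end{cor}

The exponents are the same if anonymity is weakened to equal treatment of equals, provided each agent $j$ may have her own perturbation $\rho_j$. The proof of Proposition \ref{prop:upper} is unchanged. For the lower bound, let $\rho_j$ be the point mass at $P^*_j$, and write it as $\delta^{-1}[(1-\delta)\mu+\delta\rho_j]-\delta^{-1}(1-\delta)\mu$. Expanding $H$ multilinearly shows that the gain is at least $\kappa(\delta/2)^{n-1}$ under one of these independent priors.

\end{document}
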